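# Linear scalarization via nonconvex improvement sets: lower bounds on the loss of precision and the optimal constant in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak $E$-optimal solutions of a convex vector optimization problem approximately solve a linear scalarization whenever the improvement set $E$ is solid and convex. We study the price of removing the convexity of $E$, in a real linear space ordered by a pointed, solid and vectorially closed convex cone $K$. For improvement sets contained in $K$, the scalar error has to be multiplied, in the worst case, by exactly a constant $\kappa(K)$. Our main results are lower bounds for this constant. If it is finite, then the completion of the space under the order unit norm is superreflexive. In an infinite dimensional space $L_p$, $1<p<\infty$, we determine its minimum over all closed, solid and normal ordering cones. This minimum is the best constant in an explicit inequality in three real variables. It equals $2$ only for $p=2$, it is the same for conjugate exponents, and it is asymptotic to $2p/\log p$ as $p\to\infty$. The same bounds hold for the Lagrange multiplier rule.

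**Key words.** Vector optimization, improvement set, approximate weak efficiency, linear scalarization, Lagrange multipliers, superreflexivity, Krivine's theorem, Bregman divergence.

**Mathematics subject classification 2020.** Primary: 90C29, 90C48; Secondary: 46B07, 46B40, 90C46.

## 1 Introduction

Chicco et al. [2] proposed to measure the error of a solution of a Pareto problem by an improvement set $E$. Gutiérrez, Jiménez and Novo [4] developed this idea in locally convex spaces, and Gutiérrez, Huerga, Jiménez and Novo [3] carried it to linear spaces without topology. One of the main results of [3] is the formula

$$\operatorname{WOp}(f,S;E)=\bigcup_{\lambda\in E^+\setminus\{0\}}\operatorname{argmin}_S(\lambda\circ f,\tau_E(\lambda)),\qquad \tau_E(\lambda)=\inf_{e\in E}\lambda(e), \tag{1.1}$$

together with its Lagrangian version.

The solution concept makes sense for every improvement set, but (1.1) is obtained in [3] either for a solid convex $E$ or under a joint convexity condition on $f$ and $E$. Natural error sets are not convex. For instance, if an improvement counts when no objective gets worse and at least one gains $\varepsilon$, then $E$ is a union of translates of the nonnegative orthant, and (1.1) fails even for linear problems. One may then ask whether the inclusion "$\subset$" in (1.1) survives with the error $c\,\tau_E(\lambda)$, where $c$ depends neither on the convex problem nor on $E$. Since the space in [3] may be infinite dimensional, one may also ask how small $c$ can be made by the most favorable choice of the ordering cone.

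This work answers the first question for pointed, solid and vectorially closed cones $K$ and improvement sets $E\subset K$. It answers the second one for closed, solid and normal cones in infinite dimensional $L_p$ spaces and in all Banach spaces that are not superreflexive. In Section 2 we fix the setting and state the results that we quote. In Section 3 the best factor $c$ is identified with a constant $\kappa(K)$. In Section 4 we prove that $\kappa(K)<\infty$ forces superreflexivity. Thus no closed, solid and normal cone in $c_0$, $\ell_1$, $\ell_\infty$ or $C[0,1]$ admits a finite factor. In Section 5 we show that the least factor among such cones in an infinite dimensional $L_p$ space, $1<p<\infty$, is

$$\kappa_p:=\min\{\alpha^2+\beta^2:\ \alpha,\beta\ge0,\ \ d(z,w)\le\alpha\, d(z,x)+\beta\, d(x,w)\ \ \forall z,x,w\in\mathbb R\}, \tag{1.2}$$

where

$$d(z,x):=\big(|z|^p-|x|^p-p|x|^{p-1}\operatorname{sgn}(x)(z-x)\big)^{1/2},$$

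and that $\kappa_p\sim2p/\log p$ as $p\to\infty$. Two examples show that neither the inclusion $E\subset K$ nor normality can be omitted. Section 6 contains the conclusions.

The closest earlier work on the constant comes from another field. In finite dimension and for a fixed order unit, the supremum that defines $\kappa(K)$ is the information storability of Matsumoto and Kimura [9]. They gave its dual form, related it to the Minkowski measure of asymmetry and bounded it by the dimension. Other inequalities for the Bregman divergence $d^2$ are due to Kindermann [7] and Sprung [13]. Our lower bounds use the theorems of James [5] and Krivine [8], and a symmetrization in the manner of Brunel and Sucheston [1]. We are not aware of earlier lower bounds for the scalarization error that hold simultaneously for all closed, solid and normal cones of a space.

## 2 Notations and preliminaries

Let $Y$ be a real linear space with algebraic dual $Y'$. For $A\subset Y$ we write $\operatorname{co}A$ for the convex hull, $\operatorname{cor}A$ for the algebraic interior, and

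$$\operatorname{vcl}A:=\{y\in Y:\ \exists v\in Y,\ \exists t_n\downarrow0,\ y+t_nv\in A\ \ \forall n\},\qquad A^+:=\{\lambda\in Y':\lambda\ge0\text{ on }A\}.$$

The set $A$ is solid if $\operatorname{cor}A\ne\emptyset$, and vectorially closed if $A=\operatorname{vcl}A$.

*Throughout, $K\ne\{0\}$ is a pointed, solid and vectorially closed convex cone in $Y$.* We call such a cone admissible, and we write $a\le b$ for $b-a\in K$. For $y\in K\setminus\{0\}$ let

$$\|z\|_y:=\inf\{t>0:-ty\le z\le ty\},\qquad Y_y:=\{z:\|z\|_y<\infty\},\qquad K_y:=K\cap Y_y.$$

Vectorial closedness gives $\pm z\le\|z\|_y\,y$ on $Y_y$. Hence $\|\cdot\|_y$ is a norm on $Y_y$, and $K_y$ is an admissible cone in $Y_y$ with $y$ in its core.

For $u\in\operatorname{cor}K$ one has $Y_u=Y$, and all these order unit norms are equivalent. The function $\rho(z):=\min\{t\in\mathbb R:z+tu\in K\}$ is sublinear and satisfies

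$$K=\{\rho\le0\},\qquad \rho(z+tu)=\rho(z)-t,\qquad \|z\|_u=\max\{\rho(z),\rho(-z)\}. \tag{2.1}$$

A cone in a Banach space is normal if $0\le a\le b$ implies $\|a\|\le C\|b\|$ for a fixed $C$. A nonzero closed, solid and normal convex cone is admissible. Its core is its interior, by Baire's theorem, and so $\|\cdot\|_u$ is equivalent to the given norm.

We consider the problem

$$\operatorname{Min}\{f(x):x\in S\}, \tag{2.2}$$

where $f:X\to Y$ and $\emptyset\neq S\subset X$. The mapping $f$ is v-closely $K$-convexlike on $S$ if $\operatorname{vcl}(f(S)+K)$ is convex. We call (2.2) a *regular cone-constrained problem* if:

- $S=\{x\in X:g(x)\in-M\}$, where $g:X\to Z$ and $M$ is a solid, vectorially closed convex cone in a linear space $Z$;
- $g(\hat x)\in-\operatorname{cor}M$ for some $\hat x\in X$;
- $(f,g)$ is v-closely $(K\times M)$-convexlike on $X$.

A nonempty set $E\subset Y$ is an improvement set, written $E\in\mathcal I_K$, if $0\notin E$ and $E+K=E$. Such a set is solid, and $E^+=K^+$ when $E\subset K$. A point $x_0\in S$ is $E$-optimal if $f(x_0)-f(x)\notin E$ for all $x\in S$. It is weak $E$-optimal, written $x_0\in\operatorname{WOp}(f,S;E)$, if this holds with $\operatorname{cor}E$ in place of $E$. For $h:X\to\mathbb R$ we put

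$$\operatorname{argmin}_S(h,\varepsilon):=\{x_0\in S:h(x_0)-\varepsilon\le h(x)\ \ \forall x\in S\}.$$

**Theorem 2.1** ([3, Theorems 4.1 and 4.9]). *Let $F\in\mathcal I_K$ be convex and $x_0\in\operatorname{WOp}(f,S;F)$.*

*(i) If $f$ is v-closely $K$-convexlike on $S$, then $x_0\in\operatorname{argmin}_S(\lambda\circ f,\tau_F(\lambda))$ for some $\lambda\in F^+\setminus\{0\}$.*

*(ii) If (2.2) is a regular cone-constrained problem, then there are $\lambda\in F^+\setminus\{0\}$ and $\mu\in M^+$ such that $-\tau_F(\lambda)\le\mu(g(x_0))\le0$ and $x_0\in\operatorname{argmin}_X(\lambda\circ f+\mu\circ g,\tau_F(\lambda)+\mu(g(x_0)))$.*

We also need three results from Banach space theory. A $\delta$-tree of height $n$ is a family $(z_\sigma)$, indexed by the binary words of length $|\sigma|\le n$, such that

$$z_\sigma=\tfrac12(z_{\sigma0}+z_{\sigma1}),\qquad \|z_{\sigma0}-z_{\sigma1}\|\ge\delta\qquad(|\sigma|<n).$$

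A normed space has the finite tree property if, for some $\delta>0$, its unit ball contains $\delta$-trees of every height. This property passes from the completion to the space itself: approximate the leaves and recompute the averages. A normed space $V$ contains $\ell_p^n$ uniformly if there are $C\geq 1$ and linear maps $T_n:\mathbb R^n\to V$ with $\|a\|_p\le\|T_na\|\le C\|a\|_p$ for all $n$ and $a$. The space of finitely supported sequences is $c_{00}$, with unit vectors $e^1,e^2,\dots$

**Theorem 2.2.** *(i)* (James [5]) *A Banach space is superreflexive if and only if it does not have the finite tree property.*

*(ii)* (Krivine [8], see also [12]) *Let $1\le p<\infty$ and let $N$ be a norm on $c_{00}$ equivalent to $\|\cdot\|_p$. For all $n$ and $\varepsilon>0$ there is a linear map $T:\mathbb R^n\to c_{00}$ with $\|a\|_p\le N(Ta)\le(1+\varepsilon)\|a\|_p$.*

*(iii)* (Maurey and Pisier [10]) *Let $Y$ be an infinite dimensional Banach space, $p(Y)$ the supremum of its types and $q(Y)$ the infimum of its cotypes. Then $Y$ contains $\ell_{p(Y)}^n$ and $\ell_{q(Y)}^n$ uniformly.*

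## 3 Nonconvex improvement sets and linear scalarization

**Definition 3.1.** The loss factor of $K$ is

$$\kappa(K):=\sup\Big\{\sum_{i=1}^n\|e_i\|_y:\ n\in\mathbb N,\ e_1,\dots,e_n\in K\setminus\{0\},\ y=\sum_{i=1}^ne_i\Big\}\in[1,+\infty].$$

**Lemma 3.2.** *(i) The supremum does not change if $y$ is required to lie in $\operatorname{cor}K$.*

*(ii) If $y\in K\setminus\operatorname{cor}K$ and $y\ne0$, then $\kappa(K)\ge\kappa(K_y)+1$.*

*Proof.* Let $z=\sum_ie_i$ with $e_i\in K\setminus\{0\}$. Fix $u\in\operatorname{cor}K$ and put $z_\varepsilon:=z+\varepsilon u\in\operatorname{cor}K$. Clearly $\|e_i\|_{z_\varepsilon}\le\|e_i\|_z$. If $t>\liminf_{\varepsilon\downarrow0}\|e_i\|_{z_\varepsilon}$, then $tz-e_i\in\operatorname{vcl}K=K$. Hence $\|e_i\|_{z_\varepsilon}\to\|e_i\|_z$, and the decomposition $z_\varepsilon=\sum_ie_i+\varepsilon u$ proves (i).

For (ii), take all $e_i$ in $K_y$. Then $z\notin\operatorname{cor}K$, because $z$ is dominated by a multiple of $y$. An inequality $\varepsilon u\le tz_\varepsilon$ with $0<t<1$ would give $(1-t)\varepsilon u\le tz$, and so $z\in\operatorname{cor}K$. Thus $\|\varepsilon u\|_{z_\varepsilon}=1$, and the same decomposition gives $\kappa(K)\ge\sum_i\|e_i\|_z+1$. $\square$

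For $1\le c<\infty$, we say that an arbitrary convex cone $H$ has property $(P_c)$ if

$$a_1,\dots,a_n\in H,\quad y\in\operatorname{co}\{a_1,\dots,a_n\}\quad\Longrightarrow\quad cy-a_i\in H\ \text{ for some }i.$$

This property is inherited by preimages under linear maps.

**Lemma 3.3.** *Let $1\le c<\infty$. The following statements are equivalent:*

*(i) $\kappa(K)\le c$.*

*(ii) $K$ has property $(P_c)$.*

*(iii) For each $y\in\operatorname{cor}K$ there is $\lambda\in Y'$ such that $\lambda(y)\le c$ and $e\le\lambda(e)y$ for all $e\in K$.*

*Proof.* (i)$\Rightarrow$(ii). Let $y=\sum_i\theta_ia_i$ be a convex combination. We may assume that all $\theta_i>0$ and all $a_i\ne0$. Then $\sum_i\theta_i\|a_i\|_y\le c$, so $a_i\le cy$ for some $i$.

(ii)$\Rightarrow$(i). Given $y=\sum_ie_i$ as in Definition 3.1, put

$$s:=\sum_i\|e_i\|_y,\qquad a_i:=e_i/\|e_i\|_y. \tag{3.1}$$

Then $\|a_i\|_y=1$ and $y/s\in\operatorname{co}\{a_1,\dots,a_n\}$. Hence $a_i\le(c/s)y$ for some $i$, and $s\le c$.

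(i)$\Rightarrow$(iii). For $z\in K$, let $G(z)$ be the supremum of $\sum_i\|e_i\|_y$ over all finite decompositions $z=\sum_ie_i$ in $K$. The function $G$ is nonnegative, superadditive and positively homogeneous. So it is concave and monotone, and it is finite because $G(y)\le c$. As $y\in\operatorname{cor}K$, the Hahn–Banach theorem gives $\lambda\in Y'$ with $G(z)\le G(y)+\lambda(z-y)$ on $K$. The choices $z=0$ and $z=2y$ show that $\lambda(y)=G(y)$. Therefore $\|e\|_y\le G(e)\le\lambda(e)$ on $K$.

(iii)$\Rightarrow$(i). Add the inequalities $\|e_i\|_y\le\lambda(e_i)$ and use Lemma 3.2(i). $\square$

The next theorem shows that $\kappa(K)$ is exactly the cost of dropping convexity in Theorem 2.1.

**Theorem 3.4.** *Let $1\le c<\infty$. The following statements are equivalent:*

*(i) $\kappa(K)\le c$.*

*(ii) For every $E\in\mathcal I_K$ with $E\subset K$, every problem (2.2) with $f$ v-closely $K$-convexlike on $S$, and every $x_0\in\operatorname{WOp}(f,S;E)$, there is $\lambda\in E^+\setminus\{0\}$ such that*

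$$x_0\in\operatorname{argmin}_S(\lambda\circ f,c\,\tau_E(\lambda)). \tag{3.2}$$

*(iii) For every $E\in\mathcal I_K$ with $E\subset K$, every regular cone-constrained problem, and every $x_0\in\operatorname{WOp}(f,S;E)$, there are $\lambda\in E^+\setminus\{0\}$ and $\mu\in M^+$ such that*

$$-c\,\tau_E(\lambda)\le\mu(g(x_0))\le0,\qquad x_0\in\operatorname{argmin}_X\big(\lambda\circ f+\mu\circ g,\ c\,\tau_E(\lambda)+\mu(g(x_0))\big). \tag{3.3}$$

*If $c<\kappa(K)$, then (ii) and (iii) fail already for a linear mapping $f$ on $S=[0,1]$, a set $E$ that is a finite union of translates of $K$, and an $E$-optimal point $x_0$.*

*Proof.* Assume (i) and put $F:=c\operatorname{co}E$. Property $(P_c)$ gives $F\subset E+K=E$. Thus $F$ is a convex improvement set and $\operatorname{WOp}(f,S;E)\subset\operatorname{WOp}(f,S;F)$. Since $F^+=E^+$ and $\tau_F=c\,\tau_E$, Theorem 2.1 gives (ii) and (iii).

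Now let $c<\kappa(K)$. By Lemma 3.2(i) there is a decomposition of some $y\in\operatorname{cor}K$ for which $s>c$ in (3.1). Choose $r\in(c/s,1)$ and define

$$E:=\{a_1,\dots,a_n\}+K,\qquad X:=\mathbb R,\qquad S:=[0,1],\qquad f(x):=rx\,y,\qquad x_0:=1.$$

Since $\|a_i\|_y=1$, no point $ty$ with $0\le t\le r$ lies in $E$. So $x_0$ is $E$-optimal. Every $\lambda\in E^+\setminus\{0\}$ has $\lambda(y)>0$, and $y/s\in\operatorname{co}E$. Hence

$$c\,\tau_E(\lambda)\le(c/s)\lambda(y)<r\lambda(y)=\lambda(f(x_0))-\lambda(f(0)),$$

and (3.2) fails. This is a regular cone-constrained problem with $g(x)=(-x,x-1)$ and $M=\mathbb R^2_+$. As (3.3) implies (3.2), statement (iii) fails too. $\square$

**Remark 3.5.** (a) For the Pareto order, $\kappa(\mathbb R^n_+)=n$. The decomposition of $(1,\dots,1)$ into unit vectors gives the lower bound. The functional $\lambda(z)=\sum_iz_i/y_i$ in Lemma 3.3(iii) gives the upper bound.

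(b) The counterexample in the proof also works for $E=\{e\in K:\|e\|_y\ge1\}$. So the worst case already occurs when the error is measured by a norm.

(c) In finite dimension, the equivalence (i)$\Leftrightarrow$(iii) of Lemma 3.3 is the duality formula of [9, Section IV]. Lemma 3.2(ii) is analogous to the lower bound for the parameter of a self-concordant barrier at a polyhedral corner [11, Section 2.3].

## 4 Finite loss and superreflexivity

In view of Remark 3.5(a), it is not clear that an infinite dimensional space has any cone with a finite loss factor. In this section we obtain a necessary condition. The idea is to push a tree into a proper face of the cone, where the loss factor is smaller by at least one.

**Lemma 4.1.** *Suppose that $\kappa(K)\le c<\infty$ and that $(Y,\|\cdot\|_u)$ has the finite tree property, where $u\in\operatorname{cor}K$. Then there is an admissible cone $K_1$ in a linear space $Y_1$ such that $\kappa(K_1)\le c-1$ and $Y_1$ has the finite tree property for an order unit norm of $K_1$.*

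*Proof.* Let the unit ball of $Y$ contain $\delta$-trees of every height, and let $\rho$ be as in (2.1).

*Step 1: trees in $K$ whose roots approach the boundary.* Fix $n$ and take a $\delta$-tree of height $n(2n+1)$ in the unit ball. It has a node $z$, at level at most $2n^2$, such that $\rho\le\rho(z)+1/n$ at all descendants of $z$ in the next $n$ levels. Otherwise we could start at the root and move down $2n+1$ times, each time by at most $n$ levels and increasing $\rho$ by more than $1/n$. This is impossible because $|\rho|\le1$ on the ball.

Translate the subtree of height $n$ rooted at $z$ by $(\rho(z)+1/n)u$. We obtain a $\delta$-tree $(z^n_\sigma)_{|\sigma|\le n}$ with

$$z^n_\sigma\in K,\qquad\|z^n_\sigma\|_u\le3,\qquad\rho(z^n_\emptyset)=-1/n.$$

Put $z^n_\sigma:=0$ for $|\sigma|>n$.

*Step 2: passage to the limit.* Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Let $\widehat Y$ be the space of bounded sequences in $Y$, modulo those with $\lim_{\mathcal U}\|z_n\|_u=0$. Define

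$$\hat\rho([z_n]):=\lim_{\mathcal U}\rho(z_n),\qquad\widehat K:=\{\hat\rho\le0\},\qquad\hat u:=[u].$$

By (2.1), $\widehat K$ is admissible, $\hat u\in\operatorname{cor}\widehat K$ and $\|[z_n]\|_{\hat u}=\lim_{\mathcal U}\|z_n\|_u$. Every $[z_n]\in\widehat K$ has a representative in $K$, namely $z_n+\max\{\rho(z_n),0\}u$. Apply $(P_c)$ term by term to finitely many such representatives. One index $i$ is selected on a set belonging to $\mathcal U$, and so $\widehat K$ has $(P_c)$. Hence $\kappa(\widehat K)\le c$.

The points $z_\sigma:=[z^n_\sigma]$ form an infinite $\delta$-tree in $\widehat K$. Its root $y$ satisfies $y\le3\hat u$ and $\hat\rho(y)=0$, so $y\notin\operatorname{cor}\widehat K$. Moreover $0\le z_\sigma\le2^{|\sigma|}y$ for all $\sigma$. In particular $y\neq0$, and the tree lies in the cone $K_1:=\widehat K_y$ of the space $Y_1:=\widehat Y_y$. By Lemma 3.2(ii), $\kappa(K_1)\le c-1$.

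*Step 3: bounded subtrees for the new norm.* Since $y\le3\hat u$, the family $(z_\sigma)$ is a $(\delta/3)$-tree for $\|\cdot\|_y$. Lemma 3.3(iii), applied to $K_1$, gives a linear functional $\lambda$ on $Y_1$ with $\lambda(y)\le c$ and $\|z_\sigma\|_y\le\lambda(z_\sigma)$. Let $b:=\inf_\sigma\lambda(z_\sigma)\in[0,c]$.

Given $n$, choose $\sigma$ with $\lambda(z_\sigma)-b\le2^{-n}$. The function $\lambda-b$ is nonnegative on the tree, and its value at a node is the average of its values at the two children. Thus it is at most $1$ on the subtree of height $n$ rooted at $z_\sigma$. This subtree lies in the $\|\cdot\|_y$-ball of radius $c+1$, and therefore $Y_1$ has the finite tree property. $\square$

**Theorem 4.2.** *If $\kappa(K)<\infty$ and $u\in\operatorname{cor}K$, then the completion of $(Y,\|\cdot\|_u)$ is superreflexive. In particular, $\kappa(K)=+\infty$ for every closed, solid and normal convex cone $K$ in a Banach space that is not superreflexive.*

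*Proof.* If the completion is not superreflexive, then $Y$ has the finite tree property by Theorem 2.2(i). Repeated use of Lemma 4.1 gives admissible cones $K_j$ with $1\le\kappa(K_j)\le\kappa(K)-j$ for all $j$, which is absurd. The last assertion follows because $\|\cdot\|_u$ is then an equivalent norm. $\square$

**Remark 4.3.** By Theorem 3.4, for every such cone in a Banach space that is not superreflexive, and for every $c$, there is a linear problem on a segment for which (3.2) fails. The idea that failure of superreflexivity produces almost flat configurations near the boundary of a convex body goes back to James and Schäffer [6].

## 5 Optimal loss in $L_p$ spaces

In this section $1<p<\infty$. We first describe the constant $\kappa_p$ of (1.2). Then we compute the loss factor of the $p$-norm cones, and finally we prove that no closed, solid and normal cone in $L_p$ does better.

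The function $d$ is continuous and satisfies $d(tz,tx)=|t|^{p/2}d(z,x)$ for $t\in\mathbb R$. So it suffices to check the inequality in (1.2) for $x=1$.

**Proposition 5.1.** *(i) The minimum in (1.2) exists and $\kappa_p\ge2$, with equality if and only if $p=2$.*

*(ii) $\kappa_p=\kappa_q$ if $1/p+1/q=1$.*

*(iii) $\kappa_p=(2+o(1))\,p/\log p$ as $p\to\infty$.*

*Proof.* Put $\Psi(v):=d(1+v,1)^2=|1+v|^p-1-pv$. For $m\ge1$ let

$$R(m):=\sup_{v\ne0}\frac{m\Psi(-v/m)}{\Psi(v)}.$$

The function $d(\cdot,w)^2-d(\cdot,1)^2$ is affine and takes the value $d(1,w)^2$ at $1$. Hence

$$d(1+v,w)^2+m\,d(1-v/m,w)^2=\Psi(v)+m\Psi(-v/m)+(1+m)\,d(1,w)^2.$$

If $R(m)<\infty$, it follows that $d(z,w)^2\le(1+R(m))\,d(z,1)^2+(1+m)\,d(1,w)^2$. So $\alpha^2=1+R(m)$ and $\beta^2=1+m$ are feasible in (1.2), and

$$\kappa_p\le2+m+R(m). \tag{5.1}$$

(i) The quotient $\Psi(-v)/\Psi(v)$ is continuous for $v\ne0$ and tends to $1$ at $0$ and at $\pm\infty$. Thus $R(1)<\infty$. The feasible set of (1.2) is therefore nonempty, and since it is closed the minimum exists.

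The choices $x=w$ and $x=z$ give $\alpha,\beta\ge1$. For $p=2$ we have $d(z,x)=|z-x|$, so $\kappa_2=2$. Conversely, if $\alpha=\beta=1$ is feasible, then $z=t>0$, $x=0$, $w=-1$ give $pt\le2\sqrt{p-1}\,t^{p/2}$ for all $t>0$. This forces $p=2$.

(ii) Write $Jt:=|t|^{p-1}\operatorname{sgn}t$ and indicate the exponent by a subscript. Both $d_p(z,x)^2/p$ and $d_q(Jx,Jz)^2/q$ equal $|z|^p/p+|x|^p/q-z\,Jx$. Since $J$ is a bijection of $\mathbb R$, the pair $(\alpha,\beta)$ is feasible for $p$ if and only if $(\beta,\alpha)$ is feasible for $q$.

(iii) Fix $2<s_0<b<3$. For large $p$ let $m:=bp/\log p$ and $a:=p/m=(\log p)/b$. We bound the quotient defining $R(m)$ in three ranges.

*Case $v>0$.* For $t\ge0$ one has $\Psi''(-t)\le\Psi''(t)$, and so $\Psi(-t)\le\Psi(t)$. By convexity, $m\Psi(-v/m)\le m\Psi(v/m)\le\Psi(v)$. The quotient is at most $1$.

*Case $v=-s$ with $0<s\le s_0$.* On $[-1/p,0]$ we have $\Psi''\ge p^2(1-1/p)^{p-1}\ge p^2/3$. Thus $\Psi(-s)\ge p^2s^2/6$ for $s\le1/p$, and convexity gives $\Psi(-s)\ge ps/6$ for $s\ge1/p$. In both cases $\Psi(-s)\ge ps^2/18$. Also

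$$\Psi(s/m)\le\exp(as)-1-as\le\tfrac12a^2s^2\exp(as_0).$$

The quotient is at most $9a\,p^{s_0/b}=o(p/\log p)$.

*Case $v=-s$ with $s\ge s_0$.* Here $\Psi(-s)\ge(s-1)^p$ and $\Psi(s/m)\le(1+s/m)^p$. The function $(1+s/m)/(s-1)$ decreases in $s$. So the quotient is at most $m\big((1+s_0/m)/(s_0-1)\big)^p$, which tends to $0$.

By (5.1), $\limsup_{p\to\infty}\kappa_p(\log p)/p\le b$, and $b>2$ can be taken arbitrarily close to $2$.

For the reverse estimate take $z=-1$, $x=1$ and $w=p^{1/(p-1)}$. Then $d(z,1)^2=2p$ and

$$d(z,w)^2=1+(p-1)pw+p^2\ge p(2p-1),\qquad d(1,w)^2\le p(p-1)(w-1)=(1+o(1))\,p\log p.$$

For an optimal pair $(\alpha,\beta)$, dividing the inequality in (1.2) by $p$ gives

$$\sqrt{2-1/p}\le\alpha\sqrt{2/p}+\beta\sqrt{(1+o(1))(\log p)/p}.$$

Since $\alpha^2\le\kappa_p=o(p)$, we conclude that $\kappa_p\ge\beta^2\ge(2-o(1))\,p/\log p$. $\square$

For a normed space $V\ne\{0\}$, let $Q(V):=\{(t,v)\in\mathbb R\times V:\|v\|\le t\}$. This convex cone is closed, solid and normal.

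**Theorem 5.2.** *For every nonzero space $L_p(\nu)$ one has $\kappa(Q(L_p(\nu)))\le\kappa_p$. Moreover,*

$$\sup_n\kappa(Q(\ell_p^n))=\kappa_p.$$

*Proof.* Write $Q=Q(L_p(\nu))$, let $J$ act pointwise, and let $\langle\cdot,\cdot\rangle$ be the integral pairing. Put

$$D(z,x):=\int d(z,x)^2\,d\nu=\|z\|^p-\|x\|^p-p\langle Jx,z-x\rangle.$$

Up to a positive factor, each point of $\operatorname{cor}Q$ has the form $y=(1,x)$ with $h:=1-\|x\|^p>0$. For $\|w\|=1$ define the linear functionals

$$\pi_w(t,v):=p\,(t-\langle Jw,v\rangle),\qquad \ell(t,v):=t-\frac ph\langle Jx,v-tx\rangle.$$

By Hölder's inequality and its equality case, $Q$ is the set where all the $\pi_w$ are nonnegative. For $\|z\|=\|w\|=1$, direct substitution gives

$$\pi_w(1,z)=D(z,w),\qquad\pi_w(y)=h+D(x,w),\qquad\ell(1,z)=\frac{D(z,x)}h,\qquad\ell(y)=1. \tag{5.2}$$

*Upper bound.* Let $(\alpha,\beta)$ be optimal in (1.2) and set $\lambda(t,v):=\alpha^2\ell(t,v)+\beta^2t$. Then $\lambda(y)=\kappa_p$. Apply (1.2) pointwise, then the triangle inequality of $L_2(\nu)$, and then the Cauchy–Schwarz inequality in $\mathbb R^2$. This gives

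$$D(z,w)\le\big(\alpha D(z,x)^{1/2}+\beta D(x,w)^{1/2}\big)^2\le\Big(\alpha^2\frac{D(z,x)}h+\beta^2\Big)\big(h+D(x,w)\big).$$

By (5.2), this says that $\pi_w(1,z)\le\lambda(1,z)\,\pi_w(y)$ for all unit vectors $z,w$. Hence $(1,z)\le\lambda(1,z)\,y$. The points $(1,z)$ with $\|z\|=1$ generate the convex cone $Q$, so $e\le\lambda(e)y$ on $Q$. By Lemma 3.3, $\kappa(Q)\le\kappa_p$.

*Lower bound.* Let $c:=\sup_n\kappa(Q(\ell_p^n))$, which is finite by the first part. For $m\in\mathbb N$, let $\nu$ consist of $m^2$ atoms of mass $1/(m^2+m)$, and let $x\equiv1$. Then $L_p(\nu)$ is isometric to $\ell_p^{m^2}$, $h=1/(m+1)$, and

$$\frac{D(z,w)}h=\frac1m\sum_{i=1}^{m^2}d(z_i,w_i)^2. \tag{5.3}$$

Take $\lambda$ from Lemma 3.3(iii) for $y=(1,x)$. After adding a nonnegative multiple of the coordinate $t$, we may assume that $\lambda(y)=c$. Permutations of the atoms preserve $Q$ and $y$, so by averaging we may also assume that $\lambda$ is invariant under them. Then $\lambda$ is a linear combination of $t$ and $\sum_iv_i$, that is,

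$$\lambda(t,v)=A_m\ell(t,v)+B_mt,\qquad A_m+B_m=c.$$

Applying $\pi_w$ to $(1,z)\le\lambda(1,z)y$ and using (5.2), we get

$$\frac{D(z,w)}h\le\Big(B_m+A_m\frac{D(z,x)}h\Big)\Big(1+\frac{D(x,w)}h\Big)\qquad(\|z\|=\|w\|=1). \tag{5.4}$$

Fix $\theta>0$ and $\zeta,\omega\in\mathbb R$, and let $k:=\lfloor\theta m\rfloor$ with $m$ large. Let $z$ equal $\zeta$ on the first $k$ atoms and a constant $a>0$ on the others, with $a$ chosen so that $\|z\|=1$. Thus

$$a^p=1+\frac{m+k-k|\zeta|^p}{m^2-k}=1+O(1/m).$$

Define $w$ from $\omega$ in the same way. Since $d(s,t)^2=O((s-t)^2)$ near $(1,1)$, the last $m^2-k$ atoms contribute $O(1/m)$ to sums of the form (5.3). Therefore

$$\frac{D(z,w)}h\to\theta\,d(\zeta,\omega)^2,\qquad\frac{D(z,x)}h\to\theta\,d(\zeta,1)^2,\qquad\frac{D(x,w)}h\to\theta\,d(1,\omega)^2.$$

By (5.4), $c+A_m\big(D(z,x)/h-1\big)\ge0$. Here $D(z,x)/h$ can be made to converge to any prescribed nonnegative number. The limits $0$ and $2$ show that $(A_m)$ is bounded. Pass to a subsequence with $A_m\to A$ and $B_m\to B$. Then $A+B=c$ and $B+At\ge0$ for all $t\ge0$, so $A,B\ge0$.

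These two numbers do not depend on $\theta$, $\zeta$ or $\omega$. Taking limits in (5.4) and dividing by $\theta$ gives

$$d(\zeta,\omega)^2\le A\,d(\zeta,1)^2+B\,d(1,\omega)^2+\frac B\theta+\theta A\,d(\zeta,1)^2d(1,\omega)^2.$$

The infimum of the right side over $\theta>0$ is $\big(\sqrt A\,d(\zeta,1)+\sqrt B\,d(1,\omega)\big)^2$. Hence $(\sqrt A,\sqrt B)$ is feasible in (1.2), and $\kappa_p\le c$. $\square$

Next we pass from norm cones to arbitrary cones. Krivine's theorem does not apply directly, because the function $\rho$ that describes $K$ need not be even.

**Theorem 5.3.** *Let $u\in\operatorname{cor}K$. If $(Y,\|\cdot\|_u)$ contains $\ell_p^n$ uniformly, then $\kappa(K)\ge\kappa_p$.*

*Proof.* We may assume that $c:=\kappa(K)<\infty$. Let $\mathcal R$ be the set of sublinear functions $r:c_{00}\to\mathbb R$ whose epigraph $\{(t,a):r(a)\le t\}$ has property $(P_c)$. By Lemma 3.3 and Theorem 5.2, it suffices to prove that $\|\cdot\|_p\in\mathcal R$.

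The set $\mathcal R$ is stable under composition with linear maps $c_{00}\to c_{00}$. It contains $\rho\circ T$ for every linear $T:c_{00}\to Y$, because the epigraph of $\rho\circ T$ is the preimage of $K$ under $(t,a)\mapsto Ta+tu$.

It is also closed under pointwise limits of nets $r_\gamma\to r$. Indeed, given finitely many points $(t_i,a_i)$ in the epigraph of $r$ and fixed convex weights, apply $(P_c)$ to the points $(t_i+r_\gamma(a_i)-r(a_i),a_i)$ in the epigraph of $r_\gamma$. One index $i$ is selected along a subnet, and the corresponding inequality passes to the limit.

Let $C$ and $T_n$ be given by the hypothesis. Let $\mathcal R_C$ consist of those $r\in\mathcal R$ with

$$\|a\|_p\le\max\{r(a),r(-a)\}\le C\|a\|_p\qquad\forall a\in c_{00}.$$

These functions are $C$-Lipschitz for $\|\cdot\|_p$, and $\mathcal R_C$ is compact for pointwise convergence.

*Step 1: $\mathcal R_C$ is nonempty.* Extend $T_n$ to $c_{00}$ by ignoring the coordinates after the $n$-th. By (2.1), the sequence $(\rho\circ T_n)$ is pointwise bounded, and any cluster point $r$ belongs to $\mathcal R_C$.

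*Step 2: $\mathcal R_C$ contains a shift invariant function.* For a free ultrafilter $\mathcal U$ on $\mathbb N$ put

$$r_k(a):=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\ r\Big(\sum_{i=1}^ka_ie^{n_i}\Big).$$

Each $r_k$ belongs to $\mathcal R$. The value $r_k(a)$ does not depend on $k$ once $a$ is supported in $\{1,\dots,k\}$, and we call it $\tilde r(a)$. The limits may be computed over $n_1<\dots<n_k$, so $\tilde r\in\mathcal R_C$. A zero coordinate only adds a vacuous limit. Hence $\tilde r\circ U=\tilde r$, where $U$ is the right shift.

*Step 3: $\mathcal R_C$ contains a norm.* Define linear isometries $W_m$ of $(c_{00},\|\cdot\|_p)$ into itself by

$$W_me^j:=(2m)^{-1/p}\sum_{l=1}^{2m}(-1)^le^{2m(j-1)+l}.$$

Then $UW_me^j+W_me^j=(2m)^{-1/p}\big(e^{2mj+1}-e^{2m(j-1)+1}\big)$. Consequently

$$|\tilde r(W_ma)-\tilde r(-W_ma)|=|\tilde r(UW_ma)-\tilde r(-W_ma)|\le2C(2m)^{-1/p}\|a\|_p.$$

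Any cluster point $N\in\mathcal R_C$ of $(\tilde r\circ W_m)$ is therefore even. So $N$ is a norm equivalent to $\|\cdot\|_p$.

*Step 4: conclusion.* Apply Theorem 2.2(ii) to $N$ with $\varepsilon=1/n$, and extend the resulting maps to $c_{00}$ as in Step 1. Their compositions with $N$ belong to $\mathcal R$ and converge pointwise to $\|\cdot\|_p$. Thus $\|\cdot\|_p\in\mathcal R$. $\square$

Theorems 4.2, 5.2 and 5.3 yield the result announced in the introduction.

**Corollary 5.4.** *Let $Y$ be an infinite dimensional Banach space, and let $K$ range over its closed, solid and normal convex cones.*

*(i) If $Y$ is not superreflexive, then $\kappa(K)=+\infty$ for every $K$.*

*(ii) If $Y$ is superreflexive, then $\kappa(K)\ge\max\{\kappa_{p(Y)},\kappa_{q(Y)}\}$ for every $K$.*

*(iii) If $Y=L_p(\nu)$ with $1<p<\infty$, then $\min_K\kappa(K)=\kappa_p$. Thus statements (ii) and (iii) of Theorem 3.4 hold for some such cone if and only if $c\ge\kappa_p$.*

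*Proof.* Part (i) is Theorem 4.2.

A superreflexive space contains neither $\ell_1^n$ nor $\ell_\infty^n$ uniformly. So Theorem 2.2(iii) gives $1<p(Y)\le q(Y)<\infty$, and together with Theorem 5.3 it gives (ii).

In (iii), a sequence of disjointly supported unit vectors spans a complemented isometric copy of $\ell_p$. Hence $\kappa(K)\ge\kappa_p$ for every $K$, by Theorem 5.3. The same copy shows that $Y$ is isomorphic to $\mathbb R\times Y$. An isomorphism carries $Q(Y)$ onto a closed, solid and normal cone of $Y$, whose loss factor is at most $\kappa_p$ by Theorem 5.2. $\square$

We finish with two examples on the role of the assumptions.

**Example 5.5.** Without the condition $E\subset K$ there is no finite factor, even for two objectives. Let $K=\mathbb R^2_+$ and

$$E=\{(-n,n+1),(n+1,-n)\}+K\in\mathcal I_K,\qquad S=[0,1],\qquad f(x)=(nx,nx).$$

The point $x_0=1$ is $E$-optimal. Every $\lambda\in E^+\setminus\{0\}$ satisfies $\lambda(1,1)>0$ and $\tau_E(\lambda)\le\lambda(1,1)/2$, because $(1/2,1/2)\in\operatorname{co}E$. Hence (3.2) requires $c\ge2n$, and $n$ is arbitrary.

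**Example 5.6.** Normality cannot be omitted in Corollary 5.4. In the nonreflexive space $\mathbb R\times\ell_1$, the cone $K=\{(t,v):\|v\|_2\le t\}$ is closed, pointed and solid. It is a linear preimage of $Q(\ell_2)$, so $\kappa(K)\le\kappa_2=2$. This agrees with Theorem 4.2, since the order unit norm of $K$ is equivalent to an inner product norm.

## 6 Conclusions

For a pointed, solid and vectorially closed ordering cone $K$, the necessary conditions of [3] for weak $E$-optimal solutions of convex problems extend to all improvement sets contained in $K$, with a uniform factor in the error, exactly when $\kappa(K)$ is finite. In that case $\kappa(K)$ is the best factor.

Although the problem is stated without topology, this factor is constrained by the Banach space geometry of the order unit norm. Among closed, solid and normal cones, it is always infinite in a space that is not superreflexive. In an infinite dimensional $L_p$ space, $1<p<\infty$, its least value is $\kappa_p$, attained by an isomorphic copy of the norm cone.

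We do not prove a converse of Theorem 4.2 for general superreflexive spaces, and we do not claim that the bound in Corollary 5.4(ii) is attained in every such space.
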